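# A short proof of the planar convex hull theorem for equal flow splitting in OSPF networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Open Shortest Path First (OSPF) protocol, a node that receives $b>0$ units of flow and uses $z$ of its $n$ outgoing arcs sends $f_d=b/z$ units along each of them. Parmar, Ahmed and Sokol gave $n$ inequalities describing the convex hull of the possible pairs $(f_d,z)$. We prove their theorem for $n\ge3$ from one identity and one change of sign. For $n\le2$ the statement fails as printed, and we give a form that holds for every $n\ge1$. Clearing the denominator $z$ also gives short proofs of their validity and facet results for a single node. For $n\ge 3$, it determines exactly which of their single node inequalities define facets.

## 1 Introduction

Routers that run the OSPF protocol forward traffic along paths that are shortest with respect to given link weights. When several links leaving a router lie on such paths, the traffic is divided evenly among them. Choosing the weights so as to minimize congestion is the OSPF weight setting problem. In an integer programming model of this problem, the even division ties the flow on a link to the reciprocal of the number of links in use.

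Pióro et al. [5] modeled the problem as a mixed-integer linear program. Parmar, Ahmed and Sokol [4] strengthened the model with cutting planes. Their starting point is a theorem, [4, Theorem 1], which describes the convex hull of $n$ points on a hyperbola. They indicate in one sentence that it follows by constructing this hull in the plane, and omit the proof. Tawarmalani, Richard and Chung [7] and Rahman and Mahajan [6] used the same secant inequalities for bilinear covering sets, where the points lie on or above the hyperbola. Gale [1] found the facets of cyclic polytopes from the sign of a product of linear factors. He, Liu and Tawarmalani [2] showed that clearing a common denominator relates convex hulls of fractional functions to those of polynomials.

We know of no written proof of the theorem itself, but there are two standard ways to supply one. The first derives $1\le z\le n$ from the inequalities and uses the convexity of $b/z$ to identify the lower and upper boundaries of the hull. The second finds all edges by Gale's test and then uses the theorem that a polytope is determined by its facet inequalities. In this paper we give a proof that needs neither the boundary of the hull nor the range of $z$. A change of sign places any solution of the inequalities in a triangle of feasible points.

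The ingredients are classical. Identity (4) below is Gale's product moved from the parabola to the hyperbola, its case $j=i+1$ appears in [4] as a completed square, and the triangles form the usual fan from a vertex. Since the theorem is elementary, the saving in its proof is necessarily modest. The saving is larger for the single node facet results of [4], where we replace four separate linear algebra computations by repeated use of one fact: a polynomial of degree at most one with two roots is zero. This also extends their Proposition 5 from sets $S$ with one element to all nonempty sets $S$ in its family.

Section 2 describes the single node model. Section 3 proves the theorem and then treats the lifted inequalities and their separation. Section 4 concludes, and the dimension and facet proofs are collected in the Appendix. No result of [4] is used in any proof.

## 2 A single node model

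Fix $b>0$ and a set $N=\{1,\dots,n\}$ of outgoing arcs. The variable $x_i$ records whether arc $i$ is used, $f_i$ is its flow, and $f_d$ is the common flow on the used arcs. The system studied in [4] is

$$
\begin{aligned}
X^1=\Big\{(f_d,f,x)\in\mathbb R_+\times\mathbb R_+^n\times\{0,1\}^n:\ &\sum_{i\in N}f_i=b,\\
&f_i\le bx_i,\quad f_i\le f_d\le f_i+b(1-x_i)\quad\forall\, i\in N\Big\}.
\end{aligned}
$$

The constraints force $f_i=0$ on unused arcs and $f_i=f_d$ on used arcs. Hence $X^1$ consists of one point $v_T$ for each nonempty $T\subseteq N$. Here $x$ is the indicator vector of $T$, and

$$
f_d=\frac b{|T|},\qquad f_i=\frac{b\,x_i}{|T|}. \tag{1}
$$

We write $\mathrm{co}(\cdot)$ for the convex hull. The following is Proposition 1 of [4].

**Proposition 1.** *The polytope $\mathrm{co}(X^1)$ has dimension $0$ for $n=1$, dimension $2$ for $n=2$, and dimension $2n$ for $n\ge3$.*

*Proof.* Given in the Appendix. □

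Keeping only $f_d$ and $z=\sum_i x_i$ maps $X^1$ onto

$$
Y=\{(f_d,z)\in\mathbb R_+\times\mathbb Z_+: f_dz=b,\ 1\le z\le n\}=\{p_1,\dots,p_n\},\qquad p_l=(b/l,\ l).
$$

## 3 Families of valid inequalities

We begin with the set $Y$, which is the subject of the main theorem, and then return to $X^1$.

### 3.1 The planar system

**Theorem 1** (Parmar, Ahmed and Sokol). *Let $b>0$ and $n\ge3$. Then $\mathrm{co}(Y)$ is the set of all $(f_d,z)\in\mathbb R^2$ satisfying*

$$
k(k+1)f_d+bz\ge(2k+1)b\qquad k=1,\dots,n-1, \tag{2}
$$

$$
nf_d+bz\le(n+1)b. \tag{3}
$$

*Proof.* Put $h_{i,j}(f_d,z)=ij\,f_d+bz-(i+j)b$, so that (2) and (3) read $h_{k,k+1}\ge0$ and $h_{1,n}\le0$. Both hold on $Y$, and hence on $\mathrm{co}(Y)$, because

$$
h_{i,j}(p_l)=\frac bl\,(l-i)(l-j). \tag{4}
$$

Conversely, let $u$ satisfy (2) and (3). Since $h_{1,2}(u)\ge0\ge h_{1,n}(u)$, some $k\in\{2,\dots,n-1\}$ has $h_{1,k}(u)\ge0\ge h_{1,k+1}(u)$. Thus the three affine functions

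$$
h_{k,k+1},\qquad -h_{1,k+1},\qquad h_{1,k}
$$

are nonnegative at $u$. By (4) they are positive at $p_1$, $p_k$, $p_{k+1}$ respectively, and each vanishes at the other two of these points. They are therefore positive multiples of the barycentric coordinates of the triangle $p_1p_kp_{k+1}$, so $u$ lies in this triangle. □

Explicitly, the convex combination found in the proof is

$$
u=\frac{h_{k,k+1}(u)}{bk(k-1)}\,p_1-\frac{k\,h_{1,k+1}(u)}{b(k-1)}\,p_k+\frac{(k+1)\,h_{1,k}(u)}{bk}\,p_{k+1}.
$$

**Remark.** The condition $n\ge3$ is not stated in [4], but it is necessary. For $n\le2$ the point $(3b/2,0)$ satisfies (2) and (3) and lies outside $\mathrm{co}(Y)$. The theorem holds for every $n\ge1$ if $k$ runs over $0,\dots,n$ in (2). Indeed, the two added inequalities are valid by (4), so only the two small cases need checking.

- For $n=2$, the line $h_{1,2}=0$ is cut down to the segment $p_1p_2$ by $h_{0,1}\ge0$ and $h_{2,3}\ge0$.
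- For $n=1$, we have $h_{0,1}+h_{1,2}=2h_{1,1}\le0$. This forces $h_{0,1}=h_{1,2}=0$, that is, $u=p_1$.

### 3.2 The single node system

Let $S=(j_1,\dots,j_s)$ be a possibly empty list of distinct arcs, and let $1\le k\le n-s-1$. Consider the inequality

$$
k(k+1)f_d+b\sum_{i\notin S}x_i-b\sum_{i\in S}x_i+2\sum_{t=1}^s(k+t)f_{j_t}\ge(2k+1)b. \tag{5}
$$

This is family (14) of [4]. For $S=\emptyset$ it is (2) with $z=\sum_i x_i$, which is their family (12). As in (4), we multiply the slack by the number of used arcs.

**Proposition 2.** *Inequality (5) is valid for $X^1$. It is tight at $v_T$ if and only if*

$$
T=R\cup\{j_1,\dots,j_m\}\quad\text{with}\quad R\subseteq N\setminus S,\quad |R|\in\{k,k+1\},\quad 0\le m\le s. \tag{6}
$$

*Proof.* Let $r=|T\setminus S|$ and $m=|T\cap S|$. Let $e$ count the pairs $t<t'$ with $j_t\notin T$ and $j_{t'}\in T$. The positions $t$ with $j_t\in T$ sum to $m(m+1)/2+e$. By (1), the slack at $v_T$ multiplied by $|T|/b$ is therefore

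$$
\begin{aligned}
&k(k+1)+(r+m)(r-m)+2km+m(m+1)+2e-(2k+1)(r+m)\\
&\qquad=(r-k)(r-k-1)+2e.
\end{aligned}
$$

Both terms are nonnegative, and both vanish exactly in case (6). □

The product $(r-k)(r-k-1)$ is the one behind the clique inequalities of Padberg [3]. The computation in [4] is written out for $S\subseteq T$, where $e=0$.

**Proposition 3.** *For $n\ge3$, inequality (5) defines a facet of $\mathrm{co}(X^1)$, except when $S=\emptyset$ and $k=n-1$. In that case it does not.*

*Proof.* Given in the Appendix. □

The cases $s=0$ and $s=1$ contain Propositions 3 and 5 of [4]. The remaining single node family of [4], their (15), is

$$
f_d+b\sum_{i\in S}x_i+\sum_{i\notin S}f_i\le(|S|+1)b\qquad\emptyset\ne S\subseteq N. \tag{7}
$$

**Proposition 4.** *Inequality (7) is valid for $X^1$. It is never tight if $|S|\ge2$. If $S=\{j\}$, it is tight at $v_T$ exactly when $j\in T$ or $|T|=1$.*

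*Proof.* With $m=|T\cap S|$, the slack at $v_T$ multiplied by $|T|/b$ is $(|S|-m)|T|+m-1$. For $m=0$ this is nonnegative, and is zero only when $|S|=|T|=1$. For $m\ge1$ it is nonnegative, and is zero only when $|S|=m=1$. □

**Proposition 5.** *For $n\ge3$, inequality (7) defines a facet of $\mathrm{co}(X^1)$ if and only if $|S|=1$.*

*Proof.* Given in the Appendix. □

### 3.3 Separation

Efficient separation of (5) for $s\ge2$ is left open in [4, Section 3.5]. Since these inequalities all define facets, we record a method.

**Proposition 6.** *For $n\ge2$ and any point $(\hat f_d,\hat f,\hat x)$, an inequality (5) of least slack can be found with $O(n^2)$ arithmetic operations and comparisons.*

*Proof.* Number the arcs so that $\hat f_1\ge\dots\ge\hat f_n$. The slack of (5) is $b\sum_i\hat x_i$ plus

$$
k(k+1)\hat f_d-(2k+1)b+\sum_{t=1}^s\big(2(k+t)\hat f_{j_t}-2b\hat x_{j_t}\big). \tag{8}
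$$

The coefficients $k+t$ increase with $t$, so by the rearrangement inequality it suffices to consider lists with $j_1<\dots<j_s$. Let $W(i,q)$ be the least value of (8) over $k\ge1$ and increasing lists in $\{1,\dots,i\}$ with $k+s=q$. Set $W(i,0)=+\infty$. Arc $i$ is either absent from the list or last in it. Hence, for $1\le i\le n$ and $1\le q\le n-1$,

$$
\begin{aligned}
W(0,q)&=q(q+1)\hat f_d-(2q+1)b,\\
W(i,q)&=\min\big\{W(i-1,q),\ W(i-1,q-1)+2q\hat f_i-2b\hat x_i\big\}.
\end{aligned}
$$

The least slack is $b\sum_i\hat x_i+\min_qW(n,q)$, and tracing back through the table gives $k$ and $S$. □

## 4 Conclusions

For $n\ge3$, the description of $\mathrm{co}(Y)$ follows from identity (4) and a change of sign, and two further inequalities cover $n\le2$. Clearing the same denominator in $X^1$ identifies the tight points of the single node inequalities of [4] and, for $n\ge3$, the facets among them. We do not claim that these inequalities describe all of $\mathrm{co}(X^1)$, and we have not treated the systems of [4] with two or more nodes.

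## References

[1] D. Gale. Neighborly and cyclic polytopes. *Proceedings of Symposia in Pure Mathematics*, pp. 225-232, vol. 7, 1963.

[2] T. He, S. Liu and M. Tawarmalani. Convexification techniques for fractional programs. *arXiv:2310.08424*, 2023.

[3] M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. *Mathematical Programming*, pp. 139-172, vol. 45, 1989.

[4] A. Parmar, S. Ahmed and J. Sokol. An integer programming approach to the OSPF weight setting problem. *Optimization Online*, 2006.

[5] M. Pióro, Á. Szentesi, J. Harmatos, A. Jüttner, P. Gajowniczek and S. Kozdrowski. On open shortest path first related network optimisation problems. *Performance Evaluation*, pp. 201-223, vol. 48, 2002.

[6] H. Rahman and A. Mahajan. Facets of a mixed-integer bilinear covering set with bounds on variables. *arXiv:1707.06712*, 2017.

[7] M. Tawarmalani, J.-P. P. Richard and K. Chung. Strong valid inequalities for orthogonal disjunctions and bilinear covering sets. *Mathematical Programming*, pp. 481-512, vol. 124, 2010.

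## Appendix

Call a set $T$ *tight* for an inequality if equality holds at $v_T$. The following lemma is the usual linear independence test for facets, with the denominator cleared.

**Lemma 1.** *Consider a valid inequality for $X^1$ that is strict at some point of $X^1$. Suppose that the only polynomials $a_1,\dots,a_n$ of degree at most one with*

$$
\sum_{i\in T}a_i(|T|)=0\qquad\text{for all tight }T \tag{9}
$$

*are the zero polynomials. Then $\mathrm{co}(X^1)$ has dimension $2n$, and the inequality defines a facet.*

*Proof.* By (1), the linear form $\sum_i(\beta_if_i+b\gamma_ix_i)$ has value $\frac b{|T|}\sum_{i\in T}(\beta_i+\gamma_i|T|)$ at $v_T$. So the hypothesis says that the vectors $(f,x)$ of the tight points span $\mathbb R^{2n}$. The face defined by the inequality thus has dimension at least $2n-1$. It is a proper face, and $\mathrm{co}(X^1)$ has dimension at most $2n$ because $\sum_if_i=b$. Both claims follow. □

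**Proposition 3.** *For $n\ge3$, inequality (5) defines a facet of $\mathrm{co}(X^1)$, except when $S=\emptyset$ and $k=n-1$. In that case it does not.*

*Proof.* Suppose first that we are not in the exceptional case. By (6), the inequality is strict at $T=\{j_1\}$ if $s\ge1$, and at $T=N$ if $s=0$. Let $a_1,\dots,a_n$ satisfy (9).

Take distinct arcs $i,i'\notin S$. Some tight set of size $k$ contains $i$ and omits $i'$, since $k\le n-s-1$. The same is true for size $k+1$: add $j_1$ if $s\ge1$, and use $k+1\le n-1$ if $s=0$. Exchanging $i$ for $i'$ keeps these sets tight, so $a_i$ and $a_{i'}$ agree at $k$ and $k+1$. Hence all $a_i$ with $i\notin S$ equal one polynomial $a$.

The sets (6) with $m=0$ now give $a(k)=a(k+1)=0$, so $a=0$. For $m=1,\dots,s$ in turn, the sets (6) give $a_{j_m}(k+m)=a_{j_m}(k+m+1)=0$, so $a_{j_m}=0$. Lemma 1 therefore applies.

In particular, the case $S=\emptyset$, $k=1$ shows that $\mathrm{co}(X^1)$ has dimension $2n$. In the exceptional case there are only $n+1<2n$ tight points, which is too few for a facet. □

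**Proposition 5.** *For $n\ge3$, inequality (7) defines a facet of $\mathrm{co}(X^1)$ if and only if $|S|=1$.*

*Proof.* By Proposition 4 the face is empty when $|S|\ge2$. Let $S=\{j\}$. The inequality is strict at any two-element set that omits $j$. Let $a_1,\dots,a_n$ satisfy (9).

The singletons give $a_i(1)=0$ for all $i$. For $i\ne j$, the set $\{i,j\}$ shows that $a_i+a_j$ also vanishes at $2$, so $a_i=-a_j$. A three-element set containing $j$ then gives $a_j(3)=0$. Thus $a_j=0$, every $a_i$ is zero, and Lemma 1 applies. □

**Proposition 1.** *The polytope $\mathrm{co}(X^1)$ has dimension $0$ for $n=1$, dimension $2$ for $n=2$, and dimension $2n$ for $n\ge3$.*

*Proof.* For $n=1$ there is a single point. For $n=2$ there are three points, and their $x$ parts $(1,0)$, $(0,1)$, $(1,1)$ are affinely independent. The case $n\ge3$ was obtained in the proof of Proposition 3. □
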